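\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Ent}{\mathcal{H}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\arccoth}{arccoth}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\supp}{supp}

\title{Manifold Tearing from a Single Direction:\\ A Short Proof of the Sharp Bound, and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Manifold Tearing Theorem of Wu, Xie and Li gives an explicit upper bound on the time at which the Jacobian of a contracting transport flow vanishes, and asserts that this bound is less than $1$. We prove the explicit bound in a few lines by following one diagonal entry of the velocity gradient. The proof starts from the Jacobi equation and cites no comparison theorem. It improves the bound by at least a factor of the dimension, and the result is sharp. Under a curvature bound $-K<0$, it also gives collapse before time $1$ for long transports.

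The theorem cannot be proved exactly as printed, because its final inequality is false: for an optimal transport flow, that inequality fails whenever the hypothesis holds. We give an explicit counterexample. We also disprove the Causal Uncertainty Principle that the authors deduce from tearing, and recover its entropy bound in Euclidean space under explicit assumptions on the noise and the drift.
\end{abstract}

\section{Introduction}

A continuous generative model produces a counterfactual by moving an observed individual toward a post-intervention distribution. If the motion is deterministic and invertible, the individual can be recovered from the outcome. \citet{wu2026} argue that invertibility must break down when the intervention is far from the data, and call the breakdown \emph{manifold tearing}.

Their main theorem, ``Explicit Finite-Time Manifold Tearing'' (their Section~6), concerns an $n$-manifold with sectional curvature at least $-K$, where $K\ge0$. Let $D$ be the transport distance and $-\lambda_0$ the least eigenvalue of the initial velocity gradient. The theorem states that if
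\begin{equation}\label{eq:hyp}
\lambda_0>\sqrt{nK}\,D,
\end{equation}
then the Jacobian determinant of the flow vanishes at a time $t_c$ satisfying
\begin{equation}\label{eq:claim}
t_c\le B<1,\qquad\text{where}\quad
B:=\frac{n}{\sqrt{nK}\,D}\arccoth\Big(\frac{\lambda_0}{\sqrt{nK}\,D}\Big).
\end{equation}
For $K=0$ we take the limit $B=n/\lambda_0$, in agreement with their Appendix~B.8. Their Causal Uncertainty Principle rests on this theorem. We ask: \textit{how little is needed to prove it, and for which flows is it true?}

\textbf{A Necessary Distinction: Two Inequalities.}
The inequality $t_c\le B$ is true, and we prove it in a stronger form. The inequality $B<1$ does not follow from \eqref{eq:hyp}, and it fails for the optimal transport flows that the authors consider. What follows is therefore a simpler proof of a corrected theorem, together with a proof that the correction is necessary.

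\subsection{Summary of Contributions}

\begin{enumerate}
\item \textbf{A Short Proof of Tearing.} For every geodesic flow whose initial velocity is a gradient, \eqref{eq:hyp} implies $t_c\le B/n$. If also $\sqrt K D\ge1$, then $t_c<1$ (Theorem~\ref{thm:main}).
\item \textbf{The Optimal Transport Case.} For optimal flows, \eqref{eq:hyp} implies $B\ge n$ (Corollary~\ref{cor:vacuous}). The hypothesis holds in Euclidean examples with arbitrarily large $D$, so the printed statement is false (Example~\ref{ex:cube}).
\item \textbf{The Uncertainty Principle.} For a distant Gaussian target, the claimed entropy bound fails for every transition kernel (Proposition~\ref{prop:ceiling}). We prove a sharp Euclidean substitute (Proposition~\ref{prop:floor}).
\end{enumerate}

The first item needs only Sections~\ref{sec:jacobi} and~\ref{sec:tearing}. We do not use or examine the authors' lower bound on control energy, which they call the event horizon.

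\section{Related Work}

\textbf{Tearing via the Trace.}
The only earlier argument for \eqref{eq:claim} that we know is that of \citet{wu2026}. It uses Liouville's formula, the Raychaudhuri equation and a Riccati comparison for the divergence of the velocity. It also invokes a spectral lemma based on the Monge--Amp\`ere equation and Hessian comparison. We retain their idea of a scalar Riccati blow-up and apply it to a different scalar, which makes the other ingredients unnecessary. A companion paper \citep{wu2026b} states a tearing theorem for a different evolution, a Wasserstein gradient flow.

\textbf{Focal Points in Comparison Geometry.}
Geometrically, $t_c$ is a first focal time, and estimates for such times are classical \citep{warner1966,eh1990}. The closest statement we know is Lemma~E in the arXiv version of \citet{gw2016}, which also needs an initial inequality in only one direction. It treats normal Jacobi fields, and its proof uses Wilking's transverse Jacobi equation, a tool that can reach beyond the first singularity. We need only the first singularity, and for that it suffices to test the Riccati equation on a parallel vector. This device is standard \citep{karcher1989,petersen2016} and is not ours. Our contribution is to show that it alone proves the tearing bound, and to determine the status of the remaining claims.

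\textbf{Non-Crossing in Optimal Transport.}
It is well known that optimal trajectories neither cross nor focus at intermediate times \citep{mccann1997,cms2001,villani2009}. Non-crossing is a common reason for using optimal couplings in flow matching; see, for example, \citet{malnick2026}. Since our correction depends on the absence of focusing, we include a proof by Jacobi's classical broken-field argument.

\section{Mathematical Preliminaries}

\subsection{The Flow and Its Jacobian}\label{sec:jacobi}

Let $(\M,g)$ be a complete Riemannian $n$-manifold with sectional curvature at least $-K$. Fix $x\in\M$ and a function $\psi$ of class $C^2$ near $x$. The deterministic flow with initial velocity $\nabla\psi$ is
\[
\Phi_t(z)=\exp_z\big(t\nabla\psi(z)\big),\qquad t\ge0.
\]
Its trajectories are the characteristics of $\partial_tu+\nabla_uu=0$. Put
\[
\gamma(t)=\Phi_t(x),\qquad \ell=|\nabla\psi(x)|,\qquad H=\nabla^2\psi(x),\qquad \lambda_0=-\lambda_{\min}(H).
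\]
The geodesic $\gamma$ has speed $\ell$. The proofs of \citet{wu2026} take $D=\ell$ (see their Appendices~B.1 and~B.2), and so does our introduction. Remark~\ref{rem:D} discusses their other use of $D$.

Choose a parallel orthonormal frame along $\gamma$, and let $A(t)$ be the matrix of $d_x\Phi_t$. Moving $x$ in a direction $w$ varies $\gamma$ through geodesics, so $A(t)w$ is the Jacobi field with initial value $w$ and initial derivative $Hw$. Thus
\begin{equation}\label{eq:jacobi}
A''+RA=0,\qquad A(0)=I,\qquad A'(0)=H.
\end{equation}
Here $R(t)$ is the symmetric matrix of $w\mapsto\mathrm{Rm}(w,\dot\gamma)\dot\gamma$. The curvature assumption gives
\begin{equation}\label{eq:curv}
\langle Rw,w\rangle\ge-K\big(\ell^2|w|^2-\langle w,\dot\gamma\rangle^2\big)\ge-K\ell^2|w|^2.
\end{equation}

\begin{definition}[Tearing Time]
The tearing time at $x$ is $t_c=\inf\{t>0:\det A(t)=0\}\in(0,\infty]$. If it is finite, then $\det A(t_c)=0$ by continuity.
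\end{definition}

\subsection{Optimal Flows}

\begin{definition}[Optimality at a Point]
The flow is \emph{optimal at $x$} if, with $y=\Phi_1(x)$,
\begin{equation}\label{eq:opt}
\psi(x)+\tfrac12\ell^2\le\psi(z)+\tfrac12d(z,y)^2\qquad\text{for all $z$ near $x$.}
\end{equation}
\end{definition}

\citet{wu2026} transport a measure $\mu_0$, supported in a set of diameter $\Delta$, to a heat kernel measure $\mu_1$ centered at $x^*$. In $\R^n$ the target is $\mathcal N(x^*,\sigma^2I)$. Their flow has $\psi=-\phi$, where $\phi$ is a Kantorovich potential for the cost $c=d^2/2$, and $T=\Phi_1$ is the optimal map.

This flow satisfies \eqref{eq:opt}. Indeed, $\phi(z)+\phi^c(y)\le c(z,y)$ for all $z,y$. For $\mu_0$-almost every $x$, equality holds at $(x,T(x))$ and $d(x,T(x))=\ell$ \citep{mccann2001,villani2009}. Subtracting gives \eqref{eq:opt} for all $z$. By continuity, it extends to every $x\in\supp\mu_0$ near which $\psi$ is $C^2$.

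\begin{remark}[Regularity]
The original statement presupposes that $H$ exists. Our proofs use only \eqref{eq:jacobi}, \eqref{eq:curv}, \eqref{eq:opt} and a second-order Taylor expansion of $\psi$ at $x$. They therefore also apply when $H$ is an Alexandrov Hessian and the Jacobian is defined by \eqref{eq:jacobi}, as is customary in optimal transport.
\end{remark}

\section{Manifold Tearing: The One-Direction Proof}\label{sec:tearing}

\begin{theorem}[Sharp Finite-Time Tearing]\label{thm:main}
If $\lambda_0>a\ge\sqrt K\,\ell$, then
\begin{equation}\label{eq:sharp}
t_c\le\int_{\lambda_0}^\infty\frac{\mathrm ds}{s^2-a^2}=\frac1a\arccoth\frac{\lambda_0}{a},
\end{equation}
where the right side is $1/\lambda_0$ for $a=0$. In particular, suppose that $\lambda_0>\sqrt{nK}\,D$.
\begin{enumerate}
\item[(i)] If $\ell\le\sqrt n\,D$, then $t_c\le B/n\le B$.
\item[(ii)] If $\ell\le D$ and $\sqrt K D\ge1$, then $t_c<1/(\sqrt K D)\le1$.
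\end{enumerate}
\end{theorem}

\begin{proof}
On $[0,t_c)$ set $U=A'A^{-1}$. By \eqref{eq:jacobi},
\[
U'=-U^2-R,\qquad U(0)=H.
\]
The transpose of $U$ solves the same initial value problem, so $U$ is symmetric. Fix a unit vector $v$ with $Hv=-\lambda_0v$, and let $p(t)=-\langle U(t)v,v\rangle$. By Cauchy--Schwarz and \eqref{eq:curv},
\[
p'=|Uv|^2+\langle Rv,v\rangle\ge p^2-a^2,\qquad p(0)=\lambda_0>a.
\]
Since $p$ increases whenever it exceeds $a$, it stays above $a$. Hence, for every $t<t_c$,
\[
t\le\int_0^t\frac{p'(r)}{p(r)^2-a^2}\dd r\le\int_{\lambda_0}^\infty\frac{\mathrm ds}{s^2-a^2}.
\]
This proves \eqref{eq:sharp}.

For (i), take $a=\sqrt{nK}\,D$. For (ii), take $a=\sqrt K D$. If $n\ge2$, then $at_c\le\arccoth\sqrt2=\log(1+\sqrt2)<1$. If $n=1$, then $R=0$ and $A(t)=1-\lambda_0t$, so $t_c=1/\lambda_0<1/a$.
\end{proof}

\begin{remark}[Sharpness]\label{rem:sharp}
Let $\M$ have constant curvature $-K$ and dimension $n\ge2$. Put $a=\sqrt K\ell$, and choose $\psi$ with $H=-\lambda_0vv^{\top}$, where $\lambda_0>0$ and $v$ is a unit vector orthogonal to $\nabla\psi(x)$. In a suitable frame $A(t)$ is diagonal. Its entry in the direction $v$ is
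\[
\cosh(at)-\lambda_0\,\frac{\sinh(at)}{a},
\]
and its other entries are $1$ or $\cosh(at)$. Thus \eqref{eq:sharp} is an equality if $\lambda_0>a$, and $t_c=\infty$ otherwise. Neither the threshold nor the bound can be improved.
\end{remark}

\begin{remark}[What Is Gained by Avoiding the Trace]
The original argument follows $\theta=\Tr U$ and starts from $\theta(0)\le-\lambda_0$. This can fail, for example when $H=\operatorname{diag}(-\lambda_0,2\lambda_0)$. Moreover, its inequality $\theta'\le-\theta^2/n+nKD^2$ forces blow-up only if $\theta(0)<-n\sqrt K D$, a threshold larger in magnitude than that of \eqref{eq:hyp} by a factor $\sqrt n$. Following $p$ removes both gaps.
\end{remark}

\begin{remark}[When the Whole Chain Holds]
For $K,D>0$, the inequality $B<1$ is equivalent to
\[
\lambda_0>\sqrt{nK}\,D\coth\big(\sqrt{K/n}\,D\big).
\]
For $K=0$ it is equivalent to $\lambda_0>n$. With this condition in place of \eqref{eq:hyp}, part~(i) proves all of \eqref{eq:claim}, and no weaker condition can do so. For instance, if $K>0$ and $\lambda_0\ge b\sqrt{nK}\,D$ with a fixed $b>1$, then \eqref{eq:claim} holds for all $D>\sqrt{n/K}\,\arccoth b$.
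\end{remark}

\begin{remark}[The Meaning of $D$]\label{rem:D}
\citet{wu2026} also write $D$ for $d(\supp\mu_0,x^*)$, and identify it with $\ell$ in their calculations. With this definition, $\ell\le D+\Delta+d(T(x),x^*)$. Part~(i) then applies to every $x$ with $d(T(x),x^*)\le(\sqrt n-1)D-\Delta$. By Remark~\ref{rem:sharp}, Theorem~\ref{thm:main} needs some bound on the speed when $K>0$ and $n\ge2$.
\end{remark}

\section{Optimal Transport: No Tearing Before Arrival}\label{sec:optimal}

Theorem~\ref{thm:main} does not assume optimality. We now show that optimality rules out the last inequality in \eqref{eq:claim}. The first statement is classical and involves neither $D$ nor $\lambda_0$.

\begin{proposition}[Optimal Flows Do Not Focus Early]\label{prop:nofocus}
If the flow is optimal at $x$, then $t_c\ge1$.
\end{proposition}

\begin{proof}
For continuous, piecewise smooth fields $V,W$ along $\gamma|_{[0,1]}$ that vanish at $t=1$, define
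\[
Q(V,W)=\langle HV(0),W(0)\rangle+\int_0^1\big(\langle V',W'\rangle-\langle RV,W\rangle\big)\dd t.
\]
The curves $\gamma_r(t)=\exp_{\gamma(t)}(rV(t))$ all end at $y=\gamma(1)$. For small $r$, \eqref{eq:opt} gives
\[
S(r):=\psi(\gamma_r(0))+\tfrac12\int_0^1|\dot\gamma_r|^2\dd t
\ge\psi(\gamma_r(0))+\tfrac12d(\gamma_r(0),y)^2\ge S(0).
\]
By the second variation formula for energy, $Q(V,V)=S''(0)\ge0$. There are no acceleration terms, because each curve $r\mapsto\gamma_r(t)$ is a geodesic.

Suppose that $A(s)w=0$ with $0<s<1$. Let $V=Aw$ on $[0,s]$ and $V=0$ on $[s,1]$. Integration by parts and \eqref{eq:jacobi} give
\[
Q(V,W)=\langle A'(s)w,W(s)\rangle.
\]
In particular $Q(V,V)=0$. Since $Q$ is positive semidefinite, $Q(V,W)=0$ for all $W$. The value $W(s)$ is arbitrary, so $A'(s)w=0$. The Jacobi field $Aw$ and its derivative both vanish at $s$, and hence $w=0$. Thus $A(s)$ is invertible.
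\end{proof}

\begin{corollary}[The Printed Implication Holds Only Vacuously]\label{cor:vacuous}
Let the flow be optimal at $x$, with $\ell\le D$. If \eqref{eq:hyp} holds, then $B\ge n$ and $\sqrt K D<1$.
\end{corollary}

\begin{proof}
Combine $t_c\ge1$ with parts (i) and (ii) of Theorem~\ref{thm:main}.
\end{proof}

For fixed $K>0$ and $D\ge K^{-1/2}$, the printed theorem is therefore true, but only because no optimal flow satisfies its hypothesis. For $K=0$ the hypothesis can hold at arbitrarily large distances, and the theorem is false.

\begin{example}[A Distant Intervention Without Tearing]\label{ex:cube}
Let $\mu_0$ be uniform on $(-1,1)^n\subset\R^n$, and let $\mu_1=\mathcal N(x^*,\sigma^2I)$. Here $x^*$ is arbitrary and $\eta:=\sigma\sqrt{\pi/2}<1$. Let $G$ be the standard normal distribution function, and put
\[
q(s)=G^{-1}\Big(\frac{1+s}{2}\Big),\qquad T(z)=x^*+\sigma\big(q(z_1),\dots,q(z_n)\big).
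\]
The map $T$ pushes $\mu_0$ to $\mu_1$ and is the gradient of a smooth convex function. It is therefore the optimal map \citep{brenier1991}, and $\Phi_t(z)=(1-t)z+tT(z)$.

Since $\sigma q'(s)=\eta\,e^{q(s)^2/2}\ge\eta$, we have
\[
d_z\Phi_t=\operatorname{diag}\big(1-t+t\sigma q'(z_i)\big)\succeq\eta I\qquad(0\le t\le1).
\]
Each of these maps is increasing in every coordinate separately, so it is a diffeomorphism onto its image. Its Jacobian determinant is at least $\eta^n$ everywhere.

The contraction is greatest at $x=0$, where $\lambda_0=1-\eta>0$. Thus \eqref{eq:hyp} holds with $K=0$, under either meaning of $D$. Yet
\[
t_c=\frac1{1-\eta}>1,\qquad B=\frac n{1-\eta}>1,
\]
however far away $x^*$ lies. The example also contradicts the spectral lemma in Section~6 of \citet{wu2026}, which here would give $\lambda_0\ge2-\sigma/\Delta>1$.
\end{example}

\section{The Causal Uncertainty Principle: A Correction}

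Let $\Ent$ denote differential entropy, and let $P(\cdot\mid x)$ be the law of the outcome for an individual who starts at $x$. In $\R^n$, the Causal Uncertainty Principle \citep[Section~7]{wu2026} asserts that avoiding tearing forces
\begin{equation}\label{eq:cup}
\Ent\big(P(\cdot\mid x)\big)\ge\frac n2\log\big(4\pi e\,C_0\Delta D\big),
\end{equation}
where $C_0>0$ is a dimensional constant. Example~\ref{ex:cube} already avoids tearing with no noise. We now show that adding noise cannot restore \eqref{eq:cup}.

Write $N=e^{2\Ent/n}/(2\pi e)$ for the entropy power, with $N=0$ for a law that has no density. Then \eqref{eq:cup} says that $N(P(\cdot\mid x))\ge2C_0\Delta D$.

\begin{proposition}[The Target Limits the Entropy]\label{prop:ceiling}
Every Markov kernel $P$ carrying $\mu_0$ to $\mathcal N(x^*,\sigma^2I)$ satisfies
\[
\int N\big(P(\cdot\mid x)\big)\dd\mu_0(x)\le\sigma^2.
\]
Hence \eqref{eq:cup} holds on a set of $\mu_0$-measure at most $\sigma^2/(2C_0\Delta D)$, which tends to $0$ as $D\to\infty$.
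\end{proposition}

\begin{proof}
Among laws with a given second moment about $x^*$, the isotropic Gaussian centered at $x^*$ has the largest entropy. Thus $N(P(\cdot\mid x))\le\frac1n\int|y-x^*|^2P(\mathrm dy\mid x)$. The right side has $\mu_0$-average $\sigma^2$. The second claim is Markov's inequality.
\end{proof}

The right side of \eqref{eq:cup} does become a lower bound if the noise level is assumed and the drift does not compress volume. To prove this we use the Shannon--Stam inequality: $N(Y+Z)\ge N(Y)+N(Z)$ for independent random vectors with densities and finite second moments \citep{stam1959,cover2006}. The argument is a routine application of it. It is a discrete version of the entropy production calculation in Appendix~B.4 of \citet{wu2026}, with the drift term kept.

\begin{proposition}[Entropy Under Bounded Compression]\label{prop:floor}
Let $u_t(y)$ be continuous on $[0,1]\times\R^n$ and $C^1$ in $y$. Suppose that $\|\nabla u\|_{\mathrm{op}}\le\Lambda$ and $\Div u\ge-nL$ for constants $\Lambda,L\ge0$. Let $\mathrm dX_t=u_t(X_t)\dd t+\sqrt{2\varepsilon}\dd W_t$, with $\varepsilon>0$ and $X_0=x$. Then
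\[
N(X_1)\ge2\varepsilon\int_0^1e^{-2Ls}\dd s,
\]
with equality for $u_t(y)=-Ly$. In particular, \eqref{eq:cup} holds if $L=0$ and $\varepsilon\ge C_0\Delta D$.
\end{proposition}

\begin{proof}
\textbf{Step 1: Discrete Time.}
Let $h=1/m$ with $h\Lambda\le1/2$, and set
\[
F_k(y)=y+hu_{kh}(y),\qquad Y_0=x,\qquad Y_{k+1}=F_k(Y_k)+\sqrt{2\varepsilon}\,(W_{(k+1)h}-W_{kh}).
\]
Each $F_k$ is a diffeomorphism, since it differs from the identity by a $C^1$ contraction. The power series of the logarithm gives
\[
\log\det dF_k=\Tr\log(I+h\nabla u_{kh})\ge-n(Lh+\Lambda^2h^2).
\]
For $k\ge1$, the vector $Y_k$ has a bounded density and a finite second moment, so its entropy is finite. A change of variables and the Shannon--Stam inequality yield
\[
N(Y_{k+1})\ge\beta N(Y_k)+2\varepsilon h,\qquad \beta=e^{-2Lh-2\Lambda^2h^2}.
\]
Since $N(Y_1)=2\varepsilon h$, we obtain $N(Y_m)\ge2\varepsilon h\sum_{j=0}^{m-1}\beta^j$. This sum converges to the claimed bound.

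\textbf{Step 2: The Limit.}
With $\bar s=h\lfloor s/h\rfloor$, the discrete Gronwall inequality gives
\[
|Y_m-X_1|\le e^{\Lambda}\int_0^1|u_s(X_s)-u_{\bar s}(X_{\bar s})|\dd s.
\]
The right side tends to $0$ almost surely. It is dominated by a constant multiple of $1+\sup_s|X_s|\in L^2$, so $Y_m\to X_1$ in $L^2$. Now
\[
\Ent(Y)=\tfrac n2\log(2\pi)+\tfrac12\mathbb E|Y|^2-\mathrm{KL}\big(\mathrm{law}(Y)\,\|\,\mathcal N(0,I)\big),
\]
and relative entropy is weakly lower semicontinuous. Hence $N(X_1)\ge\limsup_mN(Y_m)$.

Finally, if $u_t(y)=-Ly$, then $X_1$ is Gaussian with covariance $\big(2\varepsilon\int_0^1e^{-2Ls}\dd s\big)I$, which gives equality.
\end{proof}

\section{Discussion and Implications}

\subsection{Contraction Versus Distance}
In Euclidean space $A(t)=I+tH$, so $t_c=1/\lambda_0$ whenever $\lambda_0>0$. Translating the target adds a constant vector to the optimal map and leaves $H$ unchanged. Distance alone therefore cannot cause tearing. A law $t_c\propto1/D$ requires $\lambda_0$ to grow linearly in $D$. This can happen for a prescribed velocity field, but Euclidean optimal flows have $\lambda_0\le1$.

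\subsection{Noise Versus Compression}
If a diffusion as in Proposition~\ref{prop:floor} carries $\mu_0$ to $\mathcal N(x^*,\sigma^2I)$, then the two entropy bounds combine to give
\[
2\varepsilon\int_0^1e^{-2Ls}\dd s\le\sigma^2.
\]
To reach the same target with more noise, the drift must be allowed to compress more. The distance $D$ does not enter this trade-off.

\section{Conclusion}

The explicit tearing bound follows, in sharp form, from a differential inequality for one matrix entry. Under the hypothesis of \citet{wu2026}, the same inequality gives collapse before time $1$ once $\sqrt K D\ge1$. An optimal flow never collapses before time $1$, so the printed tearing theorem needs the correction given here. The Causal Uncertainty Principle is also false as printed. Our substitute for it is proved only in Euclidean space.

\end{document}
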